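# A short proof that random projection trees adapt to covariance dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short first-moment proof, with explicit constants, of the theorem of Freund, Dasgupta, Kabra and Verma on the expected shrinkage of random projection tree cells whose variance lies almost entirely in $d$ directions.

## 1 Introduction

A space partition is useful for quantization or prediction only if its cells are small, and in high dimension small cells are expensive. A $k$-d tree in $\mathbb{R}^D$ can need $D$ levels to halve a diameter. Often, however, the data vary in far fewer than $D$ directions. Photographs of a rotating object, for example, have one coordinate per pixel but are governed by a single angle.

Freund, Dasgupta, Kabra and Verma [3] showed that the *random projection tree* (RP tree) takes advantage of such structure. The tree tests each cell for outliers, using a parameter $c$. If it finds them, it splits the cell by distance from the mean. Otherwise it cuts across a random direction. For any fixed $c>4$, the guarantee is roughly as follows (Section 2 has the exact statement).

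> Suppose that $d$ directions carry all but a small enough constant fraction of the variance in a cell. In expectation, a split by distance removes a constant fraction of the diameter, and a split by projection removes an $\Omega(1/d)$ fraction of the squared average diameter.

In this paper we prove this theorem from the triangle and Cauchy–Schwarz inequalities and the first two absolute moments of a Gaussian.

### Earlier analyses of RP trees

The simplest proof we know of is that of Dasgupta and Freund [1], written for cuts at the mean or median of the projected data. It is our point of comparison, since the proof in [3] is in supplementary material that we have not consulted.

Nearly all the work in [1] concerns the split by projection. A concentration inequality for Gaussian quadratic forms shows that the projected data have large variance with constant probability. A union bound over scales controls their tails, and a further estimate locates their median. Truncation then turns large variance into a gap between the projected means of the two children. Finally, a net on the $d$-dimensional sphere and Markov's inequality lift this gap to $\mathbb{R}^D$. The failure probabilities must be tuned so that all these events occur together.

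Later papers build on this bound without reproving it. Verma, Kpotufe and Dasgupta [6] obtain analogues for PCA and 2-means trees. McCartin-Lim, McGregor and Wang [5] study directions improved by power iteration. Dhesi and Kar [2] verify the covariance hypothesis on small pieces of smooth manifolds.

### First moments in place of concentration

We never estimate the variance of the projected data from below. For *every* direction, the spread of the children's projected means is at least the mean absolute deviation of the projected data. The average of this deviation over a Gaussian direction is known exactly. So one inequality, valid for all directions, can simply be integrated. No tail bounds, truncation, nets or good events are needed, and the constants have the same order in $c$ as those of [1].

Several ingredients are borrowed. From [1] we take the Gaussian direction, the variance decomposition, the link between child means and absolute deviation, and the separate treatment of the top eigenspace and its complement. The easy argument for splits by distance is also essentially theirs. Rounding a variable to plus or minus its mean absolute value is a classical device of least squares quantization (see [4] for that theory). Bounding a second moment by the maximum times the first moment is used in [6] for data projected on the principal direction; we use it before projecting. Our contribution is the combination of these ingredients that makes the probabilistic estimates unnecessary.

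## 2 The RP tree and its guarantee

### 2.1 Cells and diameters

Let $S\subset\mathbb{R}^D$ be the data in a cell, and let $X$ be a random point of $S$. For finite data, $X$ is uniform on $S$. For infinite data, $X$ follows the data distribution conditioned on the cell, and is assumed to have finite covariance. We write $\Delta(S)$ for the diameter of $S$. The *average diameter* $\Delta_A(S)$ is given by

$$\Delta_A^2(S)=\mathbb{E}\|X-X'\|^2=2\,\mathbb{E}\|X-\mathbb{E}X\|^2,$$

where $X'$ is an independent copy of $X$.

### 2.2 The two splitting rules

The tree of [3] applies the following rule recursively.

**procedure** CHOOSERULE($S$)

- If $\Delta^2(S)\le c\,\Delta_A^2(S)$, split *by projection*. Draw a uniformly random unit vector $v$, choose $\theta$ to minimize $\mathrm{cost}(\theta)$, and separate the points with $v\cdot x\le\theta$ from the rest.
- Otherwise split *by distance*. Let $r$ be a median of $\|X-\mathbb{E}X\|$, and separate the points with $\|x-\mathbb{E}X\|\le r$ from the rest.

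For a given $v$, the cost of a threshold is the least squared error achievable with one representative value on each side:

$$\mathrm{cost}(\theta)=\min_{\mu_1,\mu_2}\ \mathbb{E}\Big[(v\cdot X-\mu_1)^2\,\mathbf{1}_{v\cdot X\le\theta}+(v\cdot X-\mu_2)^2\,\mathbf{1}_{v\cdot X>\theta}\Big].$$

The best $\mu_1,\mu_2$ are the means of the two sides. For finite $S$ this is the objective of [3], divided by $|S|$. We will use only that the chosen threshold costs no more than the threshold $v\cdot\mathbb{E}X$.

### 2.3 The guarantee

Let $\sigma_1^2\ge\cdots\ge\sigma_D^2$ be the eigenvalues of the covariance matrix of $X$.

**Definition 1** ([3]) *The data $S$ have local covariance dimension $(d,\epsilon)$ if $\sum_{i>d}\sigma_i^2\le\epsilon\sum_{i}\sigma_i^2$.*

**Theorem 2** (Theorem 2 of [3], with explicit constants) *Fix the parameter $c>4$ of the tree, and put*

$$c_1=c_3=\frac{1}{4\pi c},\qquad c_2=\frac12+\frac1{\sqrt c}.$$

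*Let the data $S$ in a cell, finite or not, have local covariance dimension $(d,\epsilon)$ with $\epsilon<c_1$. Let $S'$ be the data in the child containing a random point $X$ of $S$.*

- *A split by distance gives $\ \mathbb{E}[\Delta(S')]\le c_2\,\Delta(S)$.*
- *A split by projection gives $\ \mathbb{E}[\Delta_A^2(S')]\le\left(1-\dfrac{c_3}{d}\right)\Delta_A^2(S)$.*

*The expectations are over $X$ and the random direction.*

The value of $c$ is left unspecified in [3]. Our proof of the second assertion works for every $c>0$. The first assertion needs $c>4$: for $c\le4$ it fails with every $c_2<1$ (Supplement A).

Section 3 contains the whole proof. Supplement B treats the median cut of [1], and Supplement C deduces the halving of the expected average diameter in $O(d)$ levels when the hypothesis holds at each level.

## 3 Proof of the theorem

If $\Delta_A(S)=0$, the data sit at one point and there is nothing to prove. Otherwise, translate and scale so that

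$$\mathbb{E}X=0,\qquad \mathbb{E}\|X\|^2=1,\qquad\text{and hence}\qquad\Delta_A^2(S)=2 .$$

### 3.1 Splits by distance

At least half the mass has $\|X\|\ge r$, so $r^2\le2$. The inner child therefore has diameter at most $2r\le2\Delta_A(S)<(2/\sqrt c)\,\Delta(S)$. It carries at least half the mass, and the outer child has diameter at most $\Delta(S)$. Since $2/\sqrt c<1$,

$$\mathbb{E}[\Delta(S')]\le\frac12\cdot\frac{2}{\sqrt c}\,\Delta(S)+\frac12\,\Delta(S)=c_2\,\Delta(S).$$

### 3.2 Splits by projection

Generate the direction as $v=g/\|g\|$, where $g\sim N(0,I_D)$ is independent of $X$. Projecting on $g$ instead of $v$ multiplies the costs of all cuts by the same factor. Write $\mathbb{E}_X$ for the average over $X$ with $g$ fixed, and $\mathrm{rms}(Y)=(\mathbb{E}_X\|Y\|^2)^{1/2}$ for the corresponding $L^2$ norm.

Let $M$ be the mean of the child containing $X$. For fixed $g$ it is a conditional expectation of $X$, so for every vector $u$,

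$$\mathbb{E}_X(u\cdot X-u\cdot M)^2=\mathbb{E}_X(u\cdot X)^2-\mathbb{E}_X(u\cdot M)^2. \tag{1}$$

Summing over an orthonormal basis and averaging over $g$ gives

$$\mathbb{E}[\Delta_A^2(S')]=2\,\mathbb{E}\|X-M\|^2=\big(1-\mathbb{E}\|M\|^2\big)\,\Delta_A^2(S). \tag{2}$$

It remains to show that $\mathbb{E}\|M\|^2\ge c_3/d$.

**Step 1: compare with the cut at zero.** Fix $g$ and let $a=\mathbb{E}_X|g\cdot X|$. Cutting at zero, with representatives $-a$ and $a$, has squared error

$$\mathbb{E}_X\big(|g\cdot X|-a\big)^2=\mathbb{E}_X(g\cdot X)^2-a^2.$$

The chosen cut is at least as good, and its error is given by (1) with $u=g$. Hence

$$\mathbb{E}_X|g\cdot X|\le\mathrm{rms}(g\cdot M). \tag{3}$$

**Step 2: decompose the direction.** Write $g=g_1+g_2$, where $g_1$ lies in the span of the top $d$ covariance eigenvectors and $g_2$ is orthogonal to that span. Then

$$\mathrm{rms}(g\cdot M)\le\mathrm{rms}(g_1\cdot M)+\mathrm{rms}(g_2\cdot M)\le\|g_1\|\,\mathrm{rms}(M)+\mathrm{rms}(g_2\cdot X). \tag{4}$$

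The last inequality uses Cauchy–Schwarz for the first term, and the nonnegativity of (1) with $u=g_2$ for the second.

**Step 3: average over the direction.** Since $g$ is a standard Gaussian independent of $X$,

$$\mathbb{E}|g\cdot X|=\sqrt{2/\pi}\;\mathbb{E}\|X\|,\qquad \mathbb{E}\|g_1\|^2=d,\qquad \mathbb{E}(g_2\cdot X)^2=\sum_{i>d}\sigma_i^2\le\epsilon .$$

No point of $S$ is farther than $\Delta(S)$ from the mean, so $\|X\|\le\Delta(S)\le\sqrt{2c}$. Thus $1=\mathbb{E}\|X\|^2\le\sqrt{2c}\;\mathbb{E}\|X\|$. Now average (3) and (4) over $g$, applying Cauchy–Schwarz to each term on the right:

$$\frac1{\sqrt{\pi c}}\ \le\ \mathbb{E}|g\cdot X|\ \le\ \sqrt{d\;\mathbb{E}\|M\|^2}+\sqrt\epsilon. \tag{5}$$

Because $\epsilon<1/(4\pi c)$, the term $\sqrt\epsilon$ is less than half the left side. Therefore $\mathbb{E}\|M\|^2\ge1/(4\pi c\,d)=c_3/d$. $\blacksquare$

## References

[1] S. Dasgupta and Y. Freund. Random projection trees for vector quantization. arXiv:0805.1390, 2008. See also their paper Random projection trees and low dimensional manifolds, *ACM Symposium on Theory of Computing*, 2008.

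[2] A. Dhesi and P. Kar. Random projection trees revisited. *Advances in Neural Information Processing Systems*, 2010. arXiv:1010.3812.

[3] Y. Freund, S. Dasgupta, M. Kabra, and N. Verma. Learning the structure of manifolds using random projections. *Advances in Neural Information Processing Systems*, 2007.

[4] S. Lloyd. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28(2):129–137, 1982.

[5] M. McCartin-Lim, A. McGregor, and R. Wang. Approximate principal direction trees. *International Conference on Machine Learning*, 2012. arXiv:1206.4668.

[6] N. Verma, S. Kpotufe, and S. Dasgupta. Which spatial partition trees are adaptive to intrinsic dimension? *Conference on Uncertainty in Artificial Intelligence*, 2009. arXiv:1205.2609.

## Supplementary material

Nothing below is used in the proof of Theorem 2.

### A The condition $c>4$ is necessary

Take $R>1$ and $\delta>0$ with $(1-2\delta)R^2>1$. Let $X$ be symmetric on the real line, with $|X|$ equal to $0$, $1$, $R$ with probabilities $\frac12-\delta$, $\frac12$, $\delta$. These data have local covariance dimension $(1,0)$, and

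$$\Delta^2(S)=4R^2>4(1+2\delta R^2)=4\Delta_A^2(S).$$

For every $c\le4$ the cell is therefore split by distance, at $r=1$. Its children have diameters $2$ and $2R$, so $\mathbb{E}[\Delta(S')]\ge\Delta(S)/R$. Letting $R\to1$ rules out every $c_2<1$.

### B Cutting at the median

**Proposition 3** *Suppose splits by projection take $\theta$ to be the median of $v\cdot X$ (the midpoint of the interval of medians, if there are several). Then Theorem 2 holds with $c_1=c_3=1/(64\pi c)$.*

*Proof.* Only Step 1 used the choice of threshold. Fix $g$, let $Z=g\cdot X$ have median $t$, and put $p=\Pr_X(Z>t)\le\frac12$. If $p>0$, the two sides have projected means $\mu_1\le t<\mu_2$. As $g\cdot M$ has mean zero,

$$\mathrm{rms}(g\cdot M)=\sqrt{p(1-p)}\,(\mu_2-\mu_1)\ge p\,(\mu_2-t)=\mathbb{E}_X(Z-t)_+ .$$

The resulting inequality is trivial if $p=0$.

Replacing $g$ by $-g$ negates $Z-t$, so $\mathbb{E}(Z-t)_+=\frac12\mathbb{E}|Z-t|$. Also $|t|=|\mathbb{E}_X(Z-t)|\le\mathbb{E}_X|Z-t|$, so $\mathbb{E}_X|Z|\le2\,\mathbb{E}_X|Z-t|$. Together these give

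$$\mathbb{E}[\mathrm{rms}(g\cdot M)]\ge\tfrac14\,\mathbb{E}|g\cdot X|.$$

Steps 2 and 3 now yield $1/(4\sqrt{\pi c})\le\sqrt{d\,\mathbb{E}\|M\|^2}+\sqrt\epsilon$, and the claim follows from (2). $\blacksquare$

### C Several levels

The two assertions of Theorem 2 concern different diameters, so iterating them takes an argument. Proposition 5 of [6] gives a bound in terms of the initial maximum diameter. The following bound is in terms of the initial average diameter, as in the remark after Theorem 2 in [3].

**Corollary 4** *For each $c>4$ there are constants $K$ and $\kappa\in(0,1)$ with the following property. Let $S_0,S_1,\dots,S_k$ be the data in the successive cells containing a random point of $S_0$. Assume that each of $S_0,\dots,S_{k-1}$ almost surely has local covariance dimension $(d,\epsilon)$ with $\epsilon<c_1$, and is split using fresh randomness (a one-point cell counts as its own child). Then*

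$$\mathbb{E}[\Delta_A(S_k)]\le K\,(1-\kappa/d)^k\,\Delta_A(S_0).$$

*Proof.* Put

$$L=\max(10,\sqrt c),\qquad W=\min(\Delta,\,L\Delta_A),\qquad \Phi=W+\Delta_A .$$

Since $\Delta_A\le W\le L\Delta_A$, we have $2\Delta_A\le\Phi\le(L+1)\Delta_A$ and $W\ge\Phi/2$. Identity (2) holds for any split, so by Jensen's inequality no split increases $\Delta_A$ in expectation. We bound the expected drop in $\Phi$ when a cell $S$ is split.

For a split by projection, $W(S)=\Delta(S)\ge W(S')$. Theorem 2 and Jensen's inequality give $\mathbb{E}[\Delta_A(S')]\le(1-c_3/(2d))\,\Delta_A(S)$. The drop is thus at least $c_3\Phi(S)/(2(L+1)d)$.

For a split by distance with $W(S)=\Delta(S)$, Theorem 2 gives $\mathbb{E}[W(S')]\le c_2W(S)$. Suppose instead that $W(S)=L\Delta_A(S)$. The inner child has diameter at most $2\Delta_A(S)$, by Section 3.1. The outer child $T$ has mass $q\le\frac12$, and $q\,\Delta_A^2(T)\le\Delta_A^2(S)$ by (2). Hence

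$$\mathbb{E}[W(S')]\le2\Delta_A(S)+L\sqrt q\,\Delta_A(S)\le\Big(\frac2L+\frac1{\sqrt2}\Big)W(S)\le0.91\,W(S).$$

In all cases $\mathbb{E}[\Phi(S')]\le(1-\kappa/d)\,\Phi(S)$, where

$$\kappa=\tfrac12\min\Big(\frac{c_3}{L+1},\ 1-c_2,\ 0.09\Big).$$

Given the cells visited so far, the random point is distributed as a random point of the current cell. We may therefore iterate, which proves the claim with $K=(L+1)/2$. $\blacksquare$
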